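# Simple Rate Control with Measured Link Loads: Instability in FIFO Networks and a 1/n Step-Size Barrier

Claude

*Autonomous unpublished manuscript*

Abstract—**Kar, Sarkar and Tassiulas showed that total user utility can be maximized by telling each user how many links on its path are overloaded. Their proof assumes that links know the source rates, and they asked what happens when links measure their traffic instead. We study this question in slotted fluid networks with FIFO links, unbounded buffers and instantaneous feedback. The increment and decrement step-sizes $\alpha_n,\beta_n$ satisfy the original conditions, with $\beta_n$ nonincreasing. For every such schedule with $\liminf n\alpha_n>0$, we construct an instance, starting empty, in which the backlog grows linearly and the time-average utility is an arbitrarily small fraction of the optimum. This covers every admissible power-law schedule. Conversely, if $n\beta_n\to0$, we prove convergence to the optimal set on every network. Schedules that meet neither condition remain open.**

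## I. INTRODUCTION

Optimization-based rate control usually takes the load of a link to be the sum of the rates at which its sessions are transmitting [1], [2], [3]. A link that counts its arrivals observes something else, since the traffic has been delayed and reshaped by upstream queues.

The algorithm of Kar, Sarkar and Tassiulas [1] seems well protected against this discrepancy. A link signals congestion as soon as its load exceeds its capacity, without waiting for a queue to form. The step-sizes vanish, and increments become negligible compared with decrements. Moreover, FIFO fluid networks of this kind are stable at all constant, strictly feasible source rates [4]. The algorithm converged in every experiment of [1] with measured loads and FIFO links, and the analysis of that version was left as an open question.

We show that the convergence theorem of [1] does not extend to measured loads. This is so even when every measurement is exact and reaches the users immediately. In our example, users repeatedly transmit into links that are backlogged but not congested, and this traffic later converges on a single link. Each round is at least five times as large as the one before. The delays therefore grow in proportion to the elapsed time, which leaves the users enough time to reach full rate despite the shrinking steps.

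We also show that convergence is restored on every network when both step-sizes are $o(1/n)$. Such schedules are allowed by [1], but they are extremely slow.

Section II gives the model and Section III the example. The theorems are stated in Section IV and discussed in Section V. Section VI reviews earlier work, and Section VII concludes. The proofs are in the Appendix.

## II. Problem Statement

There is a finite set $L$ of links with capacities $c_l>0$, and a finite set $S$ of sessions. Session $s$ has a route $L_s$, which is a sequence of distinct links. It also has a rate interval $X_s=[b_s,B_s]\subset[0,\infty)$ and a continuous concave utility $U_s$. Let $S_l$ be the set of sessions using $l$, and write $y_l(x)=\sum_{s\in S_l}x_s$. The problem is

**P:**
$$\max\ U(x)=\sum_{s\in S}U_s(x_s)\quad\text{subject to}\quad y_l(x)\le c_l\ \ \forall l,\qquad x_s\in X_s\ \ \forall s. \tag{1}$$

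Its optimal value is $U^*$ and its optimal set is $X^*$. We write $\rho(x,Y)$ for the Euclidean distance from $x$ to a set $Y$.

Time consists of slots $n=1,2,\dots$, and traffic is a fluid. In slot $n$, session $s$ delivers $x_s^{(n)}$ units to its first link. Traffic served in slot $n$ reaches its next link in slot $n+1$. Let $a_l^{(n)}$ be the total amount reaching $l$ in slot $n$. The backlog at the start of a slot obeys
$$Q_l^{(1)}=0,\qquad Q_l^{(n+1)}=\big(Q_l^{(n)}+a_l^{(n)}-c_l\big)^+ . \tag{2}$$
Service is FIFO, and traffic arriving in the same slot is uniformly mixed.

The sessions start from rates $x_s^{(1)}\in X_s$ and follow the rule of [1]:
$$x_s^{(n+1)}=\begin{cases}[\,x_s^{(n)}+\alpha_nU_s'(x_s^{(n)})\,]_{X_s}&\text{if }\tilde e_s^{(n)}=0,\\ [\,x_s^{(n)}-\beta_n\tilde e_s^{(n)}\,]_{X_s}&\text{if }\tilde e_s^{(n)}>0,\end{cases}\qquad \tilde e_s^{(n)}=\sum_{l\in L_s}e_l^{(n)}. \tag{3}$$
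The brackets denote projection, and $U_s'$ is a subgradient where $U_s$ is not differentiable. In [1], convergence is proved for $e_l^{(n)}=\mathbf 1(y_l(x^{(n)})>c_l)$. We use the measured indicator
$$e_l^{(n)}=\mathbf 1\big(a_l^{(n)}>c_l\big). \tag{4}$$
In slot $n$, a link is *congested* if $e_l^{(n)}=1$. A session is *marked* if $\tilde e_s^{(n)}>0$, and *silent* if $x_s^{(n)}=0$.

## III. An Unstable Network

### A. The construction

Fix integers $m\ge1000$ and $D\ge1$, and put $H=\sum_{i=2}^m1/i$. Then $H>6$. The network $\mathcal N(m,D)$ consists of two identical halves. Each half has the following links:

- a chain $A_1,\dots,A_m$, where $A_i$ has capacity $1/i$;
- a link $P$ of capacity $1/(4m)$;
- a link $G$ of capacity $H-1/(2m)$.

Each half has the sessions below. A prime denotes a link of the other half.

| Sessions | Route | Rate interval |
|---|---|---|
| holders $h_i$, $2\le i\le m$ | $A_i,\ G$ | $[0,1/i]$ |
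| reloaders $u_i$, $2\le i\le m$ | $A_i,\ A_1',\dots,A_m',\ P'$ | $[0,1/i]$ |
| the crowd $z_1,\dots,z_D$ | $A_1,\dots,A_m,\ P,\ G$ | $[0,1/(4m)]$ |

Every session has utility $w\ln(1+x)$, except that $z_1$ has utility $w^*\ln(1+x)$, where $w^*\ge w>0$. All initial rates are zero. The utilities are strictly concave, and the instance meets all the assumptions of [1].

The second half only serves to keep the links on each route distinct. The halves evolve identically, so we describe one of them, as though $u_i$ returned to $A_1$.

### B. Why the backlog grows

For this informal description, suppose that rates change instantly. Let $V$ units leave $A_1$ at rate 1. Link $A_i$ receives them at rate $1/(i-1)$ and serves them at rate $1/i$, so it accumulates a backlog of $V/i$. *Its delay is therefore $V$, whatever the value of $i$.* Once the burst has finished arriving at $A_i$, the holder $h_i$ transmits at exactly the link capacity and preserves this backlog without causing congestion. A burst of size $V$ thus leaves $HV$ units behind it.

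When the burst leaves $A_m$, all the holders reach $G$ together and are stopped. At the same moment the routes of the reloaders become free of congestion. For about $V$ slots, the reloaders replace the stored traffic with their own. Because the delays are equal, this traffic emerges from all the links together and forms a burst of size about $HV$ at $A_1$.

The crowd supplies the first burst and is silent almost all the time afterwards.

## IV. Convergence Analysis

### A. Assumptions

*Assumption 1:* (Bounded slope) There is $\Lambda<\infty$ with $0<U_s'\le\Lambda$ on $X_s$ for every $s$.

*Assumption 2:* (Interior point) The vector $b=(b_s)$ satisfies $y_l(b)<c_l$ for every $l$.

*Assumption 3:* (Step-sizes) The step-sizes are positive, $\beta_n$ is nonincreasing, and
$$\beta_n\to0,\qquad \alpha_n/\beta_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{5}$$

Condition (5) is equivalent to the step-size conditions of [1]. Monotonicity of $\beta_n$ is our only addition.

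### B. Instability with step-sizes of order 1/n or larger

**Theorem 1:** Let Assumption 3 hold with $\liminf n\alpha_n>0$, and let $m\ge1000$. Choose $w$ sufficiently large, and then $D$ sufficiently large. For every $w^*\ge w$, the procedure (2)–(4) on $\mathcal N(m,D)$ behaves as follows.

(a) For all large $n$, the network holds at least $n/(6m)$ units of traffic at the end of slot $n$.

(b) The entire crowd is silent outside a set of slots of upper density at most $1/m$.

(c) If $w^*$ is also sufficiently large, then
$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^nU(x^{(k)})\le\frac2m\,U^*.$$

If $n\alpha_n\to\infty$, any $w>0$ may be used.

The theorem applies to $\alpha_n=1/n$, $\beta_n=1/\sqrt n$, the example schedule of [1]. It also applies to every other power-law schedule satisfying (5), however small its constant factors.

### C. Convergence with step-sizes smaller than 1/n

**Theorem 2:** Let Assumptions 1–3 hold with $n\beta_n\to0$. On every network and from all initial rates, the procedure (2)–(4) satisfies
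$$\rho(x^{(n)},X^*)\to0,\qquad Q_l^{(n)}/n\to0\quad\forall l\in L.$$

An example is $\alpha_n=1/(n\ln(n+1))$ and $\beta_n=1/(n\sqrt{\ln(n+1)})$. Linear and non-differentiable utilities are allowed.

## V. Discussion

### A. The cost of a universal guarantee

Suppose that a schedule satisfies Assumption 3, that $n\alpha_n$ has a limit in $[0,\infty]$, and that the rates converge to $X^*$ on every instance satisfying Assumptions 1 and 2. By Theorem 1 the limit is zero, so $\sum_{k\le n}\alpha_k=o(\log n)$. For a fixed slope bound, the time that a user needs to climb from rate 0 to rate $c$ then grows faster than every exponential in $c$. This holds even if the user is alone on a link.

### B. Scope of the example

The proof of Theorem 1 uses only whether a session is marked, and not how many of its links are congested. It therefore also applies when $\tilde e_s$ is replaced by the one-bit signal $\min(\tilde e_s,1)$.

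The example needs routes that form cycles among the links, and an initial surge whose size depends on the schedule. It refutes global convergence. We do not claim that small perturbations of the optimum grow. With finite buffers the trajectory is unchanged until the first overflow, so no buffer size prevents loss. We have not analyzed the behavior after that point.

## VI. Related Work

The closest negative result is due to Andrews and Slivkins [5]. They show that TCP-like flow control can oscillate periodically when queue dynamics are taken into account. Their network starts from a prepared state, uses a fixed control law, and includes some priority servers. Theorem 1 uses only FIFO links, starts empty, and allows vanishing steps. It also yields unbounded backlog and an arbitrarily small fraction of the optimal utility. Their sources react to backlog rather than to (4), so we do not settle their conjecture that priorities can be removed from their own model. Merging delayed streams to renew a burst, and copying the network to make routes simple, both appear in [5].

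Instability through ever longer cycles is a classical proof pattern, used for FIFO networks by Bramson [6]. That example has class-dependent service times. Andrews [7], [8] obtains FIFO instability with fixed sessions whose injections are chosen by an adversary. Here all traffic is served alike, and the injections are produced by a utility-maximizing rule. The equal-delay chain of Section III is what makes that rule generate a growing cycle. Tang et al. [9] study a different source of queue instability, under window flow control.

On the positive side, Bramson [4] introduced an entropy function for FIFO fluid networks with constant input rates. Bramson, D'Auria and Walton [10] extended the method to switched networks. Lemma 4 adapts Bramson's idea to controlled rates that may vanish or be infeasible. Its error terms must be small relative to the number of congestion events, which is a stronger requirement than being small relative to elapsed time. The last step in the proof of Theorem 2 follows the distance argument of [1], which goes back to Poljak [11].

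## VII. Conclusions and Future Work

With measured loads in FIFO networks, and under Assumptions 1–3, the algorithm of [1] can fail when both step-sizes are $\Omega(1/n)$, and always converges when both are $o(1/n)$. We have not classified the remaining schedules, such as $\alpha_n=1/(n\ln(n+1))$ with $\beta_n=1/\sqrt n$. It would also be useful to find the smallest unstable network, and to decide whether faster schedules are safe on acyclic networks.

## Appendix

### A. The instability theorem

Assume the hypotheses of Theorem 1, and put $\mu=1/(6000m^2)$. The reloaders and the crowd are called *through sessions*. Traffic that has been served by $A_1$ is called *chain traffic*. Let $W(n)$ be the amount served by $A_1$ in slots $1,\dots,n$, and let $Q_i$ be the backlog of $A_i$. Intervals of slots include both endpoints.

**Lemma 1:** Let $w$ be sufficiently large, or arbitrary if $n\alpha_n\to\infty$. There is $N_0$, independent of $D$ and $w^*$, such that the following hold for every feedback sequence, every $N\ge N_0$, every integer $\tau\ge\mu N$, and $\tau<n\le N$.

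(i) A session marked throughout $[n-\tau,n-1]$ is silent in slot $n$.

(ii) If $h_i$ or $u_i$ is unmarked throughout $[n-\tau,n-1]$, its rate in slot $n$ is $1/i$.

(iii) Each of $h_i,u_i$ sends a total of at most $\tau/(2m)$ in those slots of $[1,N]$ in which it is marked.

*Proof:* All rates are at most 1. There is $\theta_0>0$ with $\alpha_k\ge\theta_0/k$ for all $k$, and hence $N\beta_N\to\infty$. The decrements in (i) total at least $\mu N\beta_N$, which exceeds 1 for large $N$.

The increments in (ii) total at least $(w/2)\mu N\min_{k\le N}\alpha_k$. This is at least 1 if $w\ge2/(\mu\theta_0)$. If $n\alpha_n\to\infty$, it tends to infinity for every $w$.

For (iii), let $M=\max(1,\beta_1)$. The quantity $(x^{(k)}-x^{(k+1)})/\beta_k$ is at least $\min(x^{(k)}/\beta_k,1)\ge x^{(k)}/M$ in a marked slot. In any other slot it is at least $-w\alpha_k/\beta_k$. Since $1/\beta_k$ is nondecreasing, summation by parts bounds its sum over $k\le N$ by $1/\beta_N$. The total in (iii) is therefore at most
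$$M\Big(\frac1{\beta_N}+w\sum_{k\le N}\frac{\alpha_k}{\beta_k}\Big)=o(N).\qquad\square$$

**Lemma 2:** Let $N,\tau$ be as in Lemma 1, and let $n\le N$ and $2\le i\le m$. All traffic that reaches $A_i$ by slot $n$ is served there by slot $n+W(n)+\tau+1$.

*Proof:* The chain traffic $r$ reaching $A_i$ in one slot is at most $1/(i-1)$, so $(r-1/i)^+\le r/i$. The only other arrivals come directly from $h_i$ and $u_i$. Both are marked whenever the backlog of $A_i$ increases. Lemma 1(iii) thus gives $Q_i^{(n+1)}\le W(n)/i+\tau/m$. Dividing by the capacity $1/i$ proves the lemma. □

**Definition 1:** A pair of integers $(t,V)$ with $V\ge\max(1000m,N_0)$ is a *burst* if:

(B1) $A_1$ serves one unit in each slot of $[t,t+V-1]$, and less than one in slot $t+V$;

(B2) by the end of slot $t+V$, link $A_1$ has served everything sent so far by the through sessions;

(B3) $W(t-1)\le V/2$ and $t\le mV$.

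**Lemma 3:** Let $(t,V)$ be a burst and let $\tau=\lfloor V/(1000m)\rfloor$. There are a slot $T\ge t+0.998mV$ and a burst $(t',V')$ such that
$$V'\ge5V,\qquad T<t',\qquad t'+\tau\le3mV.$$
The crowd is silent in $[t+\tau+1,t'+\tau]$, except in at most $0.54V$ slots, all later than $T$. All through sessions are silent in $[t'+\tau+1,t'+V']$.

*Proof:* We apply Lemmas 1 and 2 with $N=3mV$. Note that $\tau\ge\mu N$ and $1\le\tau\le10^{-6}V$.

*Step 1: The burst crosses the chain.*

By (B1), $A_2$ is congested in $[t+1,t+V]$. The through sessions are therefore silent in $[t+\tau+1,t+V+1]$.

Consider the auxiliary evolution in which they are kept silent forever from slot $t+\tau+1$, while the holders follow (3). Lemma 2 remains valid for this evolution. By (B1)–(B3), it has $W\le1.5V+1$ at all times. We will show that it agrees with the true evolution for as long as we use it.

Call $A_i$ *pure* in a slot if it serves $1/i$ units of chain traffic. Put $T_0=t$, $T_1=t+V$ and $\ell_1=V$. We construct integers $T_i,\ell_i$ with $T_i-\ell_i\ge t$ such that $A_i$ is pure in $[T_i-\ell_i,T_i-1]$ and serves no chain traffic after $T_i$. They will satisfy
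$$\ell_i/i\ge V-(i-1)(\tau+1)\ge0.998V \tag{6}$$
and, for $i\ge2$,
$$iQ_i^{(T_{i-1}+1)}\ge0.998V,\qquad 0.998V\le T_i-T_{i-1}\le1.51V. \tag{7}$$
These bounds keep all the slots concerned below $N$.

Suppose that this has been done for $i-1$. Link $A_i$ receives $1/(i-1)$ units of chain traffic in each slot of $[T_{i-1}-\ell_{i-1}+1,T_{i-1}]$. In each of these slots it is congested and its backlog grows by at least $1/(i(i-1))$. This gives the first inequality of (7).

Both $h_i$ and $u_i$ are silent in $[T_{i-1}-\ell_{i-1}+1+\tau,\ T_{i-1}+1]$. The arrivals in this interval form a contiguous FIFO block of chain traffic, of size at least $(\ell_{i-1}-\tau)/(i-1)$. No chain traffic arrives later. Let $T_i$ be the slot in which the service of this block ends.

The link does not idle while serving the block, since arrivals exceed capacity up to slot $T_{i-1}$ and the whole block has arrived by the next slot. Let $\ell_i$ count the slots strictly between the first and last slots of this service. These slots are pure, and
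$$\ell_i\ge i(\ell_{i-1}-\tau)/(i-1)-2,$$
which gives (6). The backlog $Q_i^{(T_{i-1}+1)}$ ends with part of the block, so $T_i-T_{i-1}\ge0.998V$. Lemma 2 gives $T_i-T_{i-1}\le1.5V+\tau+3\le1.51V$. This completes the induction.

Put $T=T_m$, so that $t+0.998mV\le T\le t+1.51mV$. For $i\ge2$ we have $\ell_i\ge1.99V>T_i-T_{i-1}$. Consequently,
$$A_i\text{ is pure throughout }[T_{i-1},T_i-1],\qquad 1\le i\le m. \tag{8}$$
A pure link congests its successor, $A_{i+1}$ or $P$, in the next slot. The through sessions are thus marked throughout $[t+1,T]$. Rule (3) itself keeps them silent, so the two evolutions agree up to and including slot $T+1$.

*Step 2: The holders preserve the backlogs.*

By (8), in each slot of $[T_1+1,T]$ at least one holder contributes nothing to the arrivals at $G$. The crowd contributes at most $1/(4m)$, the capacity of $P$. Hence $G$ receives at most $H-1/m+1/(4m)$ and is not congested.

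For $i\ge2$, link $A_i$ receives only traffic of $h_i$ in $[T_{i-1}+2,T]$, so it is not congested either. By Lemma 1(ii), $h_i$ sends $1/i$ in each slot of $[T_{i-1}+2+\tau,T]$. With (7), this gives
$$iQ_i^{(T+1)}\ge0.998V-\tau-1\ge J,\qquad\text{where } J=\lceil0.99V\rceil. \tag{9}$$
All this backlog belongs to $h_i$, because the block of Step 1 has left.

In slot $T$, each $A_i$ with $2\le i<m$ serves $1/i$ units of holder traffic. Link $A_m$ serves $\phi/m$ units of chain traffic and $(1-\phi)/m$ units of holder traffic, for some $\phi\in[0,1]$. If $\phi>1/4$, then $P$ is congested in slot $T+1$. Otherwise $G$ receives at least $H-1/(4m)$ and is congested. In both cases the crowd is marked in slot $T+1$.

*Step 3: The reloaders refill the queues.*

We now work in the true evolution. By (9), each $A_i$ with $i\ge2$ serves holder traffic at full rate throughout $[T+1,T+J]$. So $G$ is congested in $[T+2,T+J+1]$. The crowd stays silent through slot $T+J+2$, and the holders are silent in $[T+2+\tau,T+J+1]$.

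New reloader traffic cannot leave its first link before slot $T+J+1$. Thus $A_1$ receives nothing new through slot $T+J+1$, and
$$W(T+J+1)\le1.5V+1. \tag{10}$$
No chain traffic reaches $A_2,\dots,A_m$ or $P$ in $[T+2,T+J+1]$. It follows that the reloaders are unmarked in $[T+2+\tau,T+J+1]$.

In each slot of $[T+2+2\tau,T+J+1]$, link $A_i$ therefore receives $1/i$ units from $u_i$ and nothing else. These arrivals form a block of size at least $0.98V/i$, which is served without interruption. By Lemma 2 and (10), its service starts by slot $T+1.5V+3\tau+4\le T+1.51V$. It starts no earlier than slot $T+J+1$, so it ends no earlier than $T+1.97V$. Hence all $m-1$ blocks are served at full rate in every slot strictly between $T+1.51V$ and $T+1.97V$.

*Step 4: The next burst forms.*

Put $t'=T+\lceil1.52V\rceil$. Then $t'+\tau\le2.51mV+1.53V\le3mV$. By Step 3, $A_1$ receives at least $H>6$ units in each of at least $0.44V$ consecutive slots starting at $t'$.

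Let $V'$ be the number of consecutive slots, starting at $t'$, in which $A_1$ serves one unit. Then $V'\ge2.6V$. This service keeps $A_2$ congested, so the through sessions are silent from slot $t'+\tau+1$ through slot $t'+V'$. In particular $V'$ is finite, and (B1) holds.

From (10),
$$W(t'+\tau)\le1.5V+1+(t'+\tau-T-J-1)\le2.04V.$$
By Lemma 2, all reloader traffic sent by slot $t'+\tau$ reaches $A_1$ by slot $t'+2.1V$. Link $A_1$ empties in slot $t'+V'$, which proves (B2).

The blocks of Step 3 contain at least $0.98HV\ge5.88V$ units. Of these, $A_1$ serves at most $0.53V$ before slot $t'$, and less than one in slot $t'+V'$. So $V'\ge5V$. Finally, $W(t'-1)\le2.04V\le V'/2$ and $t'\le3mV\le mV'$, which proves (B3).

Within $[t+\tau+1,t'+\tau]$, the crowd can transmit only in $[T+J+3,t'+\tau]$. This interval has at most $0.54V$ slots. □

**Proof of Theorem 1:** Fix $w$ as in Lemma 1. No link is congested in slot 1. In slot 2, each crowd session therefore sends at least $q=\min(1/(4m),\alpha_1w)$. Let $V_1\ge\lfloor qD\rfloor$ be the number of consecutive slots, starting at slot 2, in which $A_1$ serves one unit.

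Choose $n_1$ with $\sum_{k=3}^{n_1}\beta_k\ge1$. For large $D$, congestion at $A_2$ silences the through sessions from slot $n_1+1$ through slot $2+V_1$, so $V_1$ is finite. Each $A_i$ with $i\ge2$ receives at most two units per slot. The reloader traffic sent by slot $n_1$ thus reaches $A_1$ by slot $(2m+1)n_1+1$, a bound independent of $D$ and $w^*$. Since $W(1)=0$, the pair $(t_1,V_1)=(2,V_1)$ is a burst for all large $D$.

Lemma 3 now gives an infinite sequence of bursts $(t_j,V_j)$. Write $\tau_j$ and $T^{[j]}$ for the corresponding values of $\tau$ and $T$.

(a) Every large $n$ lies in some interval $[t_{j+1}+\tau_j,\ t_{j+2}+\tau_{j+1}]$, and then $n\le3mV_{j+1}$. The through sessions are silent in $[t_{j+1}+\tau_j+1,\ t_{j+1}+V_{j+1}]$, so they have sent at least $V_{j+1}\ge n/(3m)$ units by slot $n$. All this traffic must cross $P$, which has served at most $n/(4m)$. Each half therefore accounts for at least $n/(12m)$ units still in the network.

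(b) Apart from finitely many initial slots, the crowd transmits only in the exceptional sets of Lemma 3. The $j$th set has at most $0.54V_j$ slots, and lies after $T^{[j]}\ge0.998m(V_1+\dots+V_j)$. The union of these sets has upper density at most $1/m$.

(c) Giving rate $1/(4m)$ to both copies of $z_1$, and zero to all other sessions, is feasible. So $U^*\ge2w^*\ln(1+1/(4m))$. By (b), these two sessions have upper time-average utility at most $U^*/m$. The utility of all the other sessions is bounded independently of $w^*$, and so is at most $U^*/m$ for large $w^*$. □

### B. The convergence theorem

Assume the hypotheses of Theorem 2. The letter $K$ denotes positive constants that depend only on the instance and the schedule, and $K_\delta$ may also depend on $\delta$. Arrivals per slot are bounded, so $Q_l^{(n+1)}\le Kn$. Define
$$f_n=\sum_le_l^{(n)},\qquad\gamma_n=f_n+\frac{\alpha_n}{\beta_n},\qquad\Gamma(t)=\sum_{n\le t}\gamma_n,$$
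$$\Delta_l^{(n)}=Q_l^{(n+1)}-Q_l^{(n)},\qquad v_l^{(n)}=\big(y_l(x^{(n)})-c_l\big)^+.$$
We have $\Gamma(t)\to\infty$, $\Gamma(t)\le Kt$ and $\|x^{(n+1)}-x^{(n)}\|\le K\beta_n\gamma_n$. Since $n\beta_n\to0$,
$$Y(t):=\sum_{n\le t}n\,\|x^{(n+1)}-x^{(n)}\|=o(\Gamma(t)). \tag{11}$$
A backlog increases only when its link is congested. Hence
$$Q_l^{(t+1)}\le\sum_{n\le t}|\Delta_l^{(n)}|\le2\sum_{n\le t}(\Delta_l^{(n)})^+\le K\Gamma(t). \tag{12}$$

We will use a continuous-time description of FIFO service. Fix a link and omit its index. Let $a_s^{(n)}$ and $d_s^{(n)}$ be the arrivals and departures of session $s$ in slot $n$. Put
$$\sigma_n=n+Q^{(n)}/c,\qquad\theta_n=\sigma_{n+1}-\sigma_n=1+\Delta^{(n)}/c\in[0,K].$$
Define $R_s(u)=a_s^{(n)}/\theta_n$ for $u\in[\sigma_n,\sigma_{n+1})$. Then
$$d_s^{(k)}=\int_k^{k+1}R_s(u)\,du,\qquad\text{and}\qquad a^{(n)}\le c\theta_n\ \text{ with equality if }\theta_n>1. \tag{13}$$
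Indeed, if $Q^{(n)}+a^{(n)}\ge c$, then $a^{(n)}=c\theta_n$, and a server of speed $c$ handles the arrivals of slot $n$ exactly during $[\sigma_n,\sigma_{n+1})$. Otherwise these arrivals all leave in slot $n$, the interval lies within $[n,n+1)$, and $a^{(n)}<c\theta_n$.

**Lemma 4:** For every $\delta\in(0,1)$ and every $t$,
$$\sum_l\sum_{n\le t}(\Delta_l^{(n)})^2\le K\sum_lQ_l^{(t+1)}v_l^{(t)}+K\delta\,\Gamma(t)+K_\delta\,(1+Y(t)).$$

*Proof:* Let $\psi(q)=q\ln q$ for $q\ge\delta$, and $\psi(q)=q(1+\ln\delta)-\delta$ for $0\le q\le\delta$. This function is convex, its derivative is $(1/\delta)$-Lipschitz, and $q\psi'(q)-\psi(q)=\max(q,\delta)$. Put $\pi_s^{(n)}=\psi'(x_s^{(n)})$.

Fix a link, and let sums over $s$ range over its sessions. The derivative of $\theta\mapsto\theta\psi(a_s/\theta)$ is $-\max(a_s/\theta,\delta)$, which is within $\delta$ of $-a_s/\theta$. Integrating from 1 to $\theta_n$ and using (13) gives
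$$\int_{\sigma_n}^{\sigma_{n+1}}\sum_s\psi(R_s)\,du\le\sum_s\psi(a_s^{(n)})-c\,\theta_n\ln\theta_n+|S|\,\delta\,|\theta_n-1|.$$
This also holds when $\theta_n=0$, since then $a^{(n)}=0$ and $\psi(0)=-\delta$. Strong convexity of $\theta\ln\theta$ on $[0,K]$ gives $c\,\theta_n\ln\theta_n\ge\Delta^{(n)}+(\Delta^{(n)})^2/K$. Summing over $n\le t$ and using (12), we obtain
$$\int_1^{\sigma_{t+1}}\sum_s\psi(R_s)\,du\le\sum_{n\le t}\sum_s\psi(a_s^{(n)})-Q^{(t+1)}-\frac1K\sum_{n\le t}(\Delta^{(n)})^2+K\delta\Gamma(t). \tag{14}$$

We bound the left side from below. By Jensen's inequality, the interval $[1,t+1)$ contributes at least $\sum_{n\le t}\sum_s\psi(d_s^{(n)})$. The remaining interval has length $Q^{(t+1)}/c$. The integral of $R_s$ over it is $Q_s^{(t+1)}$, the backlog of session $s$ at this link. The tangent bound $\psi(q)\ge\pi_s^{(t)}q-x_s^{(t)}-\delta$ shows that this interval contributes at least
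$$\sum_s\pi_s^{(t)}Q_s^{(t+1)}-Q^{(t+1)}-Q^{(t+1)}v^{(t)}/c-K\delta\Gamma(t).$$
Substituting in (14) yields
$$\frac1K\sum_{n\le t}(\Delta^{(n)})^2\le\sum_s\Big\{\sum_{n\le t}\big[\psi(a_s^{(n)})-\psi(d_s^{(n)})\big]-\pi_s^{(t)}Q_s^{(t+1)}\Big\}+\frac{Q^{(t+1)}v^{(t)}}c+K\delta\Gamma(t). \tag{15}$$

Now sum (15) over the links. Let $\zeta_s^{(n)}$ be the traffic of session $s$ that leaves the network in slot $n$. Let $Z_s^{(n)}$ be its traffic inside the network at the start of that slot. Only a bounded amount is in transit between links. The terms in braces therefore telescope along the route of $s$, and their sum is at most
$$\sum_{n\le t}\big[\psi(x_s^{(n)})-\psi(\zeta_s^{(n)})\big]-\pi_s^{(t)}Z_s^{(t+1)}+K_\delta.$$
By convexity, each bracket is at most $\pi_s^{(n)}(x_s^{(n)}-\zeta_s^{(n)})=\pi_s^{(n)}(Z_s^{(n+1)}-Z_s^{(n)})$. We have $Z_s^{(1)}=0$ and $Z_s^{(n+1)}\le Kn$. Summation by parts thus bounds the last display by
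$$\sum_{n<t}(\pi_s^{(n)}-\pi_s^{(n+1)})Z_s^{(n+1)}+K_\delta\le K_\delta(1+Y(t)).\qquad\square$$

**Lemma 5:** The total violation $g_n=\sum_lv_l^{(n)}$ tends to zero.

*Proof:* For each fixed $\kappa\in(0,1)$, the condition $n\beta_n\to0$ implies
$$\sum_{n=\lfloor\kappa t\rfloor}^t\beta_n\to0,\qquad\max_{\lfloor\kappa t\rfloor\le n\le t}\|x^{(n)}-x^{(t)}\|\to0. \tag{16}$$
Also, $\sum_{n\le t}\|x^{(n)}-x^{(t)}\|\le Y(t)=o(t)$.

Fix $r>0$ and take a large $t$ with $g_t\ge r$. The positive constants $r_1,r_2,r_3,\kappa$ below depend on $r$ but not on $t$.

For some link $l$, the sessions of $S_l$ have sent at least $(c_l+r/(2|L|))t$ units by slot $t$. At most $c_lt$ of these have left the network. So the total backlog is at least $r_1t$. By the Cauchy–Schwarz inequality, the left side in Lemma 4 is at least $r_1^2t/|L|$. Applying that lemma with a small enough $\delta$ gives $\sum_lQ_l^{(t+1)}v_l^{(t)}\ge r_2t$. Hence some link $l$ has both $v_l^{(t)}\ge r_3$ and $Q_l^{(t+1)}\ge r_3t$.

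This link was congested in at least $2\kappa t$ slots, for some $\kappa\in(0,1/2)$. At least $\kappa t/2$ of them lie in $[\lfloor\kappa t\rfloor,t-1]$. In each such slot $n$, (16) gives $v_l^{(n)}\ge r_3/2\ge\beta_n$. All sessions of $S_l$ are marked and $y_l(b)<c_l$, so $v_l$ falls by at least $\beta_n\ge\beta_t$. In any slot $n$, the violations that increase do so by at most $K\alpha_n$ in total. Therefore, for all $t\ge n_0$ with $g_t\ge r$,
$$g_t\le g_{\lfloor\kappa t\rfloor}-\frac\kappa2\,t\beta_t+K\sum_{n=\lfloor\kappa t\rfloor}^{t-1}\alpha_n. \tag{17}$$
We may take $n_0$ as large as we wish.

Starting from such a slot $t_0=t$, put $t_{i+1}=\lfloor\kappa t_i\rfloor$. Stop at the first $j$ for which $g_{t_j}<r$ or $t_j<n_0$. For $i\ge1$, monotonicity gives $t_i\beta_{t_i}\ge(\kappa/2)\sum_{n=t_i}^{t_{i-1}-1}\beta_n$. If $n_0$ is large, then $\sum_{n=t_j}^{t_{j-1}}\beta_n\le r$ by (16), and $K\alpha_n\le\kappa^2\beta_n/8$ for all $n\ge t_j$. Adding (17) for $t_0,\dots,t_{j-1}$ gives
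$$g_t\le g_{t_j}+r-\frac{\kappa^2}8\sum_{n=t_j}^{t-1}\beta_n.$$
The sequence $g_n$ is bounded and $\sum\beta_n=\infty$, so $t_j<n_0$ is impossible for large $t$. Hence $g_{t_j}<r$ and $g_t\le2r$. Since $r$ was arbitrary, the lemma follows. □

**Lemma 6:** Let $\varepsilon_n=\sum_l|a_l^{(n)}-y_l(x^{(n)})|$. Then $\sum_{n\le t}\varepsilon_n=o(\Gamma(t))$, and $Q_l^{(t)}=o(t)$ for every $l$.

*Proof:* Lemmas 4 and 5, with (11) and (12), show that $\sum_l\sum_{n\le t}(\Delta_l^{(n)})^2=o(\Gamma(t))$, because $\delta$ is arbitrary. At most $\Gamma(t)$ of the $\Delta_l^{(n)}$ with $n\le t$ are positive. The Cauchy–Schwarz inequality and (12) then give
$$\sum_l\sum_{n\le t}|\Delta_l^{(n)}|=o(\Gamma(t)). \tag{18}$$
This proves the assertion about backlogs.

Fix a session and a link on its route. Define $n(u)$ by $u\in[\sigma_{n(u)},\sigma_{n(u)+1})$, and note that $n(u)\le\lfloor u\rfloor$. By (13),
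$$\sum_{k\le t}|d_s^{(k)}-x_s^{(k)}|\le\int_1^{t+1}|R_s(u)-x_s^{(n(u))}|\,du+\int_1^{t+1}|x_s^{(n(u))}-x_s^{(\lfloor u\rfloor)}|\,du.$$
The first integral is at most
$$\sum_{n\le t}|a_s^{(n)}-\theta_nx_s^{(n)}|\le\sum_{n\le t}|a_s^{(n)}-x_s^{(n)}|+K\sum_{n\le t}|\Delta^{(n)}|.$$
In the second integral, the increment $|x_s^{(k+1)}-x_s^{(k)}|$ contributes only when $k+1\le u<\sigma_{k+1}$. This interval has length at most $Kk$, so the integral is at most $KY(t)$. The one-slot passage to the next link adds at most $K+Y(t)$.

By (11) and (18), the sum $\sum_{n\le t}|a_s^{(n)}-x_s^{(n)}|$ thus increases by only $o(\Gamma(t))$ from one link to the next. It is zero at the first link. Summing over sessions and links completes the proof. □

**Proof of Theorem 2:** Fix $\xi>0$, and call slot $n$ *distant* if $\rho(x^{(n)},X^*)\ge\xi$. By Lemma 5 and compactness, there is $\nu>0$ such that $U(x^{(n)})\le U^*-2\nu$ in all sufficiently late distant slots.

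Let $\tilde X=(1-\lambda)X^*+\lambda b$. Choose $\lambda>0$ so small that $U\ge U^*-\nu$ on $\tilde X$, and that the Hausdorff distance between $\tilde X$ and $X^*$ is at most $\xi$. By Assumption 2, there is $r>0$ with $y_l\le c_l-r$ on $\tilde X$ for all $l$.

Let $\Phi_n=\rho(x^{(n)},\tilde X)^2$, and let $\tilde x$ be the point of $\tilde X$ nearest to $x^{(n)}$. Let $p$ have coordinates $U_s'(x_s^{(n)})$ for unmarked sessions, and zero for marked ones. Since projection is nonexpansive,
$$\Phi_{n+1}\le\Phi_n+2\alpha_n(p,x^{(n)}-\tilde x)-2\beta_n(\tilde e^{(n)},x^{(n)}-\tilde x)+K(\beta_n\gamma_n)^2.$$
Consider a sufficiently late distant slot.

*Case 1:* $f_n=0$. Then $\tilde e^{(n)}=0$ and $\beta_n\gamma_n=\alpha_n$. Concavity gives $(p,x^{(n)}-\tilde x)\le U(x^{(n)})-U(\tilde x)\le-\nu$.

*Case 2:* $f_n\ge1$. The term containing $p$ is at most $K\alpha_n=o(\beta_n)$. By (4),
$$(\tilde e^{(n)},x^{(n)}-\tilde x)=\sum_le_l^{(n)}\big(y_l(x^{(n)})-y_l(\tilde x)\big)\ge rf_n-\varepsilon_n.$$

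In both cases, with $\eta=\min(r,\nu)$,
$$\Phi_{n+1}\le\Phi_n-\eta\beta_n\gamma_n+2\beta_n\varepsilon_n. \tag{19}$$

By Lemma 6, $\sum_{n\le t}\varepsilon_n\le(\eta/4)\Gamma(t)$ for large $t$. Because $\beta_n$ is nonincreasing, summation by parts gives, for large $n_1$ and all $n_2\ge n_1$,
$$\sum_{n=n_1}^{n_2}\beta_n\varepsilon_n\le\frac\eta4\Big(\beta_{n_1}\Gamma(n_1-1)+\sum_{n=n_1}^{n_2}\beta_n\gamma_n\Big).$$
Here $\beta_{n_1}\Gamma(n_1-1)\le Kn_1\beta_{n_1}\to0$. If $n_1$ is large and all slots of $[n_1,n_2]$ are distant, (19) therefore yields
$$\Phi_{n_2+1}\le\Phi_{n_1}+\xi^2-\frac\eta2\sum_{n=n_1}^{n_2}\alpha_n. \tag{20}$$

Since $\sum\alpha_n=\infty$, every run of consecutive distant slots is finite. The steps tend to zero, so a sufficiently late maximal run begins within $2\xi$ of $X^*$, and has $\Phi_{n_1}\le9\xi^2$. By (20), $\Phi_n\le10\xi^2$ throughout that run. Hence $\rho(x^{(n)},X^*)\le5\xi$ for all large $n$. As $\xi$ was arbitrary, the rates converge to $X^*$. The statement about backlogs was proved in Lemma 6. □
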